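# Delay Correlation Certifies Mixing: Timely Best Arm Identification under Hidden Reversible, Monotone, Non-Expansive Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to identify, with confidence $1-\delta$, the edge node with the smallest age of information (AoI) when congestion is hidden and no bound on its mixing time is known. For unrestricted hidden Markov arms this is impossible. We show that it becomes possible when delays are bounded and stochastically increasing in a real-valued congestion state whose dynamics are reversible, monotone and non-expansive. Stable $M/M/c$ queues with finite or infinite buffers are examples. The state space, transitions and emissions are all unknown.

The key result is a level-crossing inequality. It implies that statistically significant serial correlation in the delays certifies a lower bound on the hidden spectral gap. The resulting algorithm errs with probability at most $\delta$ from any initial state. From a stationary start, with a unique best arm and correlated delays, its expected sample complexity is $O(H\log(H/\delta))$, where $H=\sum_a(\sigma_a^2/\Lambda_a^2+T_a/\Lambda_a)$. Here $\Lambda_a$ is an optimality gap, $\sigma_a^2$ a long-run variance and $T_a$ the time needed to detect the correlation.

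For independent stationary arms in this class with a unique best arm, identification at every confidence level is possible if and only if consecutive delays are correlated on every arm. On a two-state family, in regimes that we specify, lower bounds match $H$ up to constants as $\delta\to0$, either for a fixed number of arms or among rarely switching policies.

## I. Introduction

### A. Background and Motivations

A device that offloads status updates to shared edge nodes sees its own delays, but not the background load that causes them. Zhou, Tan and Zhang [1] formulated the choice of the freshest node as best arm identification (BAI) in a restless bandit whose arms are hidden Markov models (HMMs). Their aim was to choose reliably without prior knowledge of the dynamics.

Their algorithm still needs substantial information. Its regeneration step reads the congestion state from the delay. Its confidence radius uses lower bounds on the pseudo spectral gap and on the smallest stationary probability $\mu^{\min}$. Its sample complexity bound carries the factor $1/\mu^{\min}$, which is exponential in the buffer size of an underloaded queue.

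There is a basic obstacle to removing this information. Delays that look stable may come from a node whose hidden load has not yet moved, and their fluctuations may be emission noise alone. No finite record excludes this explanation for a general HMM. Queues have more structure, however. In the standard models, an extra unit of backlog does not grow into more than one extra unit later.

**Key Question.** *Can the delays themselves prove that a hidden queue has mixed, and how many updates does the proof cost?*

### B. Contributions

All positive results are under Assumption 1 (bounded delays, reversibility, monotonicity and non-expansiveness).

- *A Crossing Inequality.* From any initial state, a chain with spectral gap $\beta$ crosses a given level only $O(\sqrt n+n\sqrt\beta)$ times in $n$ steps (Theorem 1). The first term has the same order as sampling noise. A suitable correlation statistic that rises above the noise therefore certifies a spectral gap.
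- *Age-Optimal Best Arm Identification.* We give an algorithm whose only inputs are $\delta$, the number of arms and the maximum delay. For correlated arms started in stationarity, its sample complexity involves no state count, stationary probability or hitting time (Theorem 2). The hidden state space may be infinite.
- *An Exact Identifiability Criterion.* An instance with independent stationary arms and a unique best arm is identifiable exactly when every arm has positive lag-one delay covariance. If policies must also be correct on expansive dynamics, no such instance is identifiable (Theorem 3 and Corollary 1).
- *Lower Bound.* On a two-state family, we show that the variance term, the relaxation time and the cost of detecting weak correlation are each unavoidable (Theorem 4). Remark 2 states when the bounds match.

## II. Related Work

### A. Age of Information and Restless Bandits

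AoI was introduced in [2]. Moulos [3] studied BAI for rested Markov arms in a known exponential family. For restless arms, Karthik et al. treated transition matrices that are known up to a permutation [4] or lie in a known exponential family [5]. Sethi et al. [6] obtained asymptotically optimal sequential tests for an observed finite chain.

For hidden arms of unknown size, Hira et al. [7] showed that rarely switching algorithms cannot attain logarithmic regret without prior knowledge. They also showed that a known bound on the bias functions restores it. Theorem 3(b) is a fixed-confidence counterpart of their negative result. *We know of no earlier fixed-confidence guarantee in which the hidden state space, the emissions and the mixing rate are all unknown.*

### B. Certifying Mixing from Data

The difficulty of detecting stationarity in simulation goes back at least to [8]. Hsu et al. [9] and Wolfer and Kontorovich [10] constructed empirical confidence intervals for spectral gaps. They observe the states of a finite chain, and the required path length grows with $1/\mu^{\min}$. For two-state HMMs, parameter estimation is known to deteriorate near the independent case [11]. In our problem even a stationary mean cannot be certified there.

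Non-expansiveness is a form of non-negative curvature. Bobkov [12] showed that the spectral gap of a log-concave law on the line is comparable to the square of its maximal density. Münch and Salez [13] related mixing, displacement and conductance for finite non-negatively curved chains, with constants depending on the smallest transition probability. *Theorem 1 is a pathwise relative of these results. It has universal constants, holds from every initial state and can be used through unknown noise.* Its proof combines Sparre Andersen's decomposition of a path at its minimum [14] with the forward–backward martingale method [15], [16].

## III. System Model

Throughout, $C$ and $c$ are positive universal constants whose values may change between occurrences.

### A. Restless Edge Node Model

There are $K\ge2$ nodes, or arms. As in [1], congestion is exogenous, and every arm makes one transition per update whether or not it is selected. We omit the arm index when discussing one arm. Its state lies in a Borel set $\mathcal S\subseteq\mathbb R$, and

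$$X_{i+1}=F(X_i,\xi_{i+1}),\qquad Y_i=f(X_i,\zeta_i)\in[0,1].$$

The maps $F,f$ are measurable. The sequences $(\xi_i)$ and $(\zeta_i)$ are i.i.d., independent of each other and of $X_0$. The scheduler sees the delay $Y_i$ only if it sends update $i$ to this arm. The unit of time is a known maximum delay.

**Assumption 1.** Each arm satisfies the following conditions.

- **A1 (Reversibility).** The kernel $P$ of $X$ is reversible with respect to a probability law $\mu$, and the stationary chain is ergodic.
- **A2 (Monotonicity).** The maps $F(\cdot,\xi)$ and $f(\cdot,\zeta)$ are nondecreasing.
- **A3 (Non-expansiveness).** If $x\le x'$, then $F(x',\xi)-F(x,\xi)\le x'-x$.

The scheduler knows none of $\mathcal S,F,f,\mu$ or the noise laws. We write $\mathbb P_x$ and $\mathbb P_\mu$ for the laws started at $x$ and in stationarity. Let $\beta=1-\|P\|$, where the norm is taken on mean-zero functions in $L^2(\mu)$. We do not assume $\beta>0$.

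Here are three examples of dynamics that satisfy Assumption 1.

1. Take a positive recurrent birth–death process with nonincreasing birth rates and nondecreasing death rates, sampled at a fixed interval. Drive all initial states by common Poisson birth and death marks, accepting a mark when its height is below the current rate. Each mark preserves order and does not increase distances. This covers $M/M/c$ with any buffer, $M/M/\infty$, and their versions with abandonment or finitely many sources.
2. A *refresh chain* is redrawn from $\mu$ with a fixed positive probability and otherwise stays in place.
3. A Gaussian autoregression of order one with coefficient in $[0,1)$.

### B. Time-Average Age

Let $Q_i=Y_i^2/2+Y_iY_{i+1}$, $\bar q=\mathbb E_\mu Q_0$ and $\bar y=\mathbb E_\mu Y_0$, and assume $\bar y>0$. The stationary zero-wait AoI of the arm is [1]

$$\Delta=\bar q/\bar y\in(0,3/2].$$

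We also use the stationary quantities

$$\kappa=\operatorname{Cov}(Y_0,Y_1),\qquad \sigma^2=\sup_{b\ge1}\frac1b\max\Big\{\operatorname{Var}\sum_{i<b}Y_i,\ \operatorname{Var}\sum_{i<b}Q_i\Big\}.$$

Summing covariances gives $\sigma^2\le C/\beta$.

### C. Problem Formulation

A policy selects arms adaptively, may stop after $\tau$ updates, and then recommends an arm $\hat a$. It is *$\delta$-correct* if

$$\mathbb P\big(\tau<\infty,\ \Delta_{\hat a}>\min_a\Delta_a\big)\le\delta$$

for every instance satisfying Assumption 1 and all initial laws. Unlike [1], we keep termination out of this definition, because we will determine where termination is possible.

When the best arm is unique, we label it $1$ and set

$$\Lambda_a=\bar y_a(\Delta_a-\Delta_1)\quad(a\ne1),\qquad \Lambda_1=\bar y_1\min_{a\ne1}(\Delta_a-\Delta_1).$$

For $a\neq1$ this is the optimality gap of [1]. Let $J$ be the number of maximal stretches of consecutive pulls of one arm, so that the policy switches $J-1$ times.

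## IV. Certifying Mixing from Delays

### A. A Crossing Inequality

For a nondecreasing $g:\mathcal S\to[0,1]$, define the downward variation

$$V_n(g)=\sum_{i<n}\big(g(X_i)-g(X_{i+1})\big)_+.$$

When $g$ is an indicator, this counts downcrossings of a level. Define the stationary tails

$$\mathcal S_n^+=\{x:\mu([x,\infty))<1/(2n)\},\qquad \mathcal S_n^-=\{x:\mu((-\infty,x])<1/(2n)\}.$$

A path $X_0,\dots,X_n$ is *stranded* if it lies entirely in $\mathcal S_n^+$ or entirely in $\mathcal S_n^-$.

**Theorem 1 (Crossing Inequality).** *Suppose that $P$ is reversible with respect to $\mu$ and that $F$ satisfies A2 and A3. For every initial law, every nondecreasing $g:\mathcal S\to[0,1]$, and all $n,\ell\ge1$:*

*(a)* $\ \mathbb P\big(V_n(g)>60n\sqrt\beta+9\sqrt{n\ell}\big)\le2e^{-\ell}$;

*(b)* $\ \mathbb P\big(V_n(g)>9\sqrt{n\ell}\text{ and }X_0,\dots,X_n\text{ is stranded}\big)\le2e^{-\ell}$.

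*Proof.* See Appendix A. ∎

Letting $n\to\infty$ in stationarity gives

$$\beta\ge\frac1{3600}\sup_z\mathbb P_\mu(X_1\le z<X_0)^2.$$

Cheeger's inequality requires good flow across every cut. Here one cut suffices, so the scheduler does not have to explore the state space.

### B. Correlation Tests

A *test* is a pair $(k,G)$. The block length $k$ belongs to $\{1,2,4,\dots\}$. The function $G:[0,1]^k\to[0,1]$ is either the average of its arguments, or the indicator that their sum exceeds some $z\in\{0,\dots,k-1\}$. Put

$$G_j=G(Y_{jk},\dots,Y_{jk+k-1}),\qquad Z_m=\sum_{j<m}G_j(G_{j+1}-G_{j+2}).$$

Then $\mathbb E_\mu Z_m=m\rho$, where $\rho=\operatorname{Cov}(G_0,G_1)-\operatorname{Cov}(G_0,G_2)$.

**Proposition 1.** *Under Assumption 1, the following hold for every test and all $m,\ell\ge1$.*

*(a) For every initial law, $|Z_m|\le60m\sqrt{k\beta}+12\sqrt{m\ell}$ with probability at least $1-6e^{-\ell}$. In particular, $|\rho|\le60\sqrt{k\beta}$.*

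*(b) For every initial law, the probability that $Z_m>12\sqrt{m\ell}$ and $X_0,\dots,X_{(m+2)k}$ is stranded is at most $6e^{-\ell}$.*

*(c) If $\rho>0$ and $m\ge C\ell/\rho^2$, then $\mathbb P_\mu(Z_m<m\rho/2)\le3e^{-\ell}$.*

**Definition 1 (Certification Time).** Let $T$ be the minimum of $k/\rho^2$ over tests with $\rho>0$. Set $T=\infty$ if there is no such test.

Since $\rho\le1/2$, we have $T\ge4$, and the minimum is attained when it is finite.

**Lemma 1.** *Under Assumption 1, $\kappa\ge0$. If $\kappa=0$, the stationary delays are i.i.d. If $\kappa>0$, then $\beta>0$ and*

$$\frac1{3600\,\beta}\le T\le\frac{600}{\beta\kappa^2}.$$

Both statements are proved in Appendix C.

## V. Age-Optimal BAI Algorithm

### A. Self-Certifying Sampling Window

A window consists of $2n$ consecutive pulls of one arm, where $n\ge4$ is a power of two. The first half certifies mixing. The second half estimates the age by batch means, using an empirical Bernstein radius in the style of [17] and the Dinkelbach linearization [18] adopted in [1].

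**Algorithm 1: Window$(n,\ell)$**

1. *Certification.* For every test with $k\le n/4$, compute $Z_m$ from the first $n$ delays, with $m=n/k-2$. The test *passes* if $Z_m\ge24\sqrt{m\ell}$. Let $\hat t$ be the minimum of $k(120m/Z_m)^2$ over passing tests. If no test passes or $\hat t>n/2$, return $I=[0,3/2]$.
2. *Batching.* Form $m'=\lfloor n/b\rfloor$ consecutive batches of length $b=\lceil\hat t\,\rceil$ from the last $n$ delays. In batch $j$, let $B_j$ and $B_j'$ be the averages of $Y_i$ and $\frac23Q_i$ over its first $b-1$ indices.
3. *Radii.* Let $\hat y$ and $\frac23\hat q$ be the sample means of $(B_j)$ and $(B_j')$. Let $\hat v$ and $\hat v'$ be their sample variances, with divisor $m'$. Set
$$\mathrm{rad}=10\sqrt{\hat v\ell/m'}+100\ell/m',$$
and define $\mathrm{rad}'$ from $\hat v'$ in the same way.
4. *Age interval.* Return
$$I=\big\{\gamma\in[0,3/2]:\ |\hat q-\gamma\hat y|\le\tfrac32(\mathrm{rad}+\mathrm{rad}')\big\}.$$

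Here $b\ge2$ because $Z_m\le m$. The interval is nonempty because $0\le\hat q\le\frac32\hat y$.

**Proposition 2.** *Suppose that Assumption 1 holds and $\ell\ge1$.*

*(a) For every initial law, $\mathbb P(\Delta\notin I)\le20n^2e^{-\ell}$.*

*(b) If $X_0\sim\mu$ and $n\ge CT\ell$, then with probability at least $1-20n^2e^{-\ell}$,*

$$\Delta\in I\quad\text{and}\quad \bar y\,|I|\le C\Big(\sqrt{\frac{\sigma^2\ell}n}+\frac{T\ell}n\Big).$$

*Proof.* See Appendix D. ∎

### B. Age-Aware Elimination

We combine these windows with successive elimination [19] and a doubling budget.

**Algorithm 2.** For runs $r=1,2,\dots$, set $\ell_r=\log(20K\cdot32^r/\delta)$. Make every arm active, with $I_a=[0,3/2]$ and $n_a=4$, and repeat the following steps.

1. Choose an active arm $a$ with the widest interval. If $2n_a$ more updates would take this run beyond $2^r$ updates, start the next run.
2. Replace $I_a$ by Window$(n_a,\ell_r)$ on arm $a$, and double $n_a$.
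3. Deactivate every arm whose interval lies strictly above that of another active arm. If only one arm remains, stop and recommend it.

## VI. Upper Bound on the Sample Complexity

The next theorem does not require independence between arms.

**Theorem 2 (Sample Complexity).** *Algorithm 2 is $\delta$-correct. Suppose that Assumption 1 holds, the best arm is unique, and $\kappa_a>0$ for every $a$. Define*

$$H=\sum_{a=1}^K\Big(\frac{\sigma_a^2}{\Lambda_a^2}+\frac{T_a}{\Lambda_a}\Big)\le\sum_{a=1}^K\Big(\frac{\sigma_a^2}{\Lambda_a^2}+\frac{600}{\beta_a\kappa_a^2\Lambda_a}\Big).$$

*If every arm starts in stationarity, then*

$$\mathbb E[\tau]\le CH\log(H/\delta),\qquad \mathbb E[J]\le CK\log^2\big(H\log(H/\delta)\big).$$

*If each initial law instead has density at most $M$ with respect to $\mu_a$, the bound on $\mathbb E[\tau]$ increases by at most $C\sqrt{M\delta}$.*

*Proof.* Every delay sequence is defined at all times, whether or not it is observed. We can therefore take a union bound over all deterministic windows that run $r$ might use. Each starts before time $2^{r+1}$ and has $n\le2^{r-1}$. By Proposition 2(a), the probability that any of them misses its arm's age is at most

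$$K2^{r+1}\sum_n20n^2e^{-\ell_r}\le\delta4^{-r}.$$

Outside these events, no optimal arm is deactivated. Summing over $r$ proves $\delta$-correctness.

In stationarity, the same count shows that, except with probability $\delta4^{-r}$, all these windows cover the age and all sufficiently long ones obey Proposition 2(b). Work on this event.

Whenever arm $a$ is chosen, its interval has width at least $\Lambda_a/(2\bar y_a)$. Otherwise all active intervals would be narrower than this. For $a\ne1$, arm $1$ would then already have eliminated $a$. For $a=1$, it would have eliminated every other arm.

By Proposition 2(b) and $\Lambda_a\le3/2$, arm $a$ is thus never chosen again after a window with

$$n_a\ge C\ell_r\big(\sigma_a^2/\Lambda_a^2+T_a/\Lambda_a\big).$$

Window lengths double, so the run succeeds if $2^r\ge CH\ell_r$. Since $H\ge K$, this holds for all $r\ge r_0$, where $2^{r_0}\le CH\log(H/\delta)$.

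Under the density bound, the failure probabilities are multiplied by at most $M$. Hence

$$\mathbb E[\tau]\le2^{r_0+1}+\sum_{r\ge r_0}2^{r+1}\min\{1,M\delta4^{-r}\}\le C\big(2^{r_0}+\sqrt{M\delta}\big).$$

Run $r$ uses at most $Kr$ windows. For $M=1$, this gives $\mathbb E[J]\le CKr_0^2$. ∎

**Remark 1.** Consider $M/M/1$ with buffer $S$, fixed rates, load below one, and a fixed emission rule with nonconstant mean. As $S\to\infty$, both $\beta$ and $\kappa$ stay bounded away from zero, so $\sigma^2$ and $T$ stay bounded. The factor $1/\mu^{\min}$ in [1, Theorem 1] grows exponentially. The two model classes are not nested, since [1] also permits dynamics that violate Assumption 1.

## VII. Lower Bound

All instances in this section, including the alternatives in the proofs, have independent arms started in stationarity. The results therefore also apply to policies that are only required to be correct on such instances.

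### A. Information-Theoretic Limit

**Theorem 3 (Impossibility).** *Let $\nu$ satisfy Assumption 1 and have a unique best arm. There is a finite $C_\nu$, independent of $\delta$ and the policy, such that $\mathbb P_\nu(\tau<\infty)\le C_\nu\delta$ in each of these cases:*

*(a) the policy is $\delta$-correct and some arm has $\kappa_a=0$;*

*(b) the policy has error probability at most $\delta$ on all instances satisfying A1 and A2.*

*Proof.* We modify one arm by adding a state $\dagger$. At each step, with probability $\alpha$, redraw its state from $(1-w)\mu+w\delta_\dagger$. Otherwise the old states follow $F$ and $\dagger$ stays fixed. This chain is reversible and ergodic. It is monotone if $\dagger$ is placed above or below all old states.

For (a), Lemma 1 lets us represent an arm with $\kappa_a=0$ by a single hidden state. Its modification is a two-state refresh chain, so A3 also holds. There are two cases.

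- Suppose that a suboptimal arm $a$ has $\kappa_a=0$. Place $\dagger$ below, and let it emit $u$ times the original delay, where $0<u<\Delta_1/\Delta_a$. As $\alpha\to0$, the age tends to $\Delta_a(1-w+wu^2)/(1-w+wu)$. This is below $\Delta_1$ for $w$ near one.
- Otherwise only arm $1$ has $\kappa=0$. The other ages are below $3/2$, because $\Delta=3/2$ forces $Y\equiv1$ by ergodicity. Modify arm $1$, placing $\dagger$ above with delay one. As $\alpha\to0$, its age tends to $((1-w)\bar q+3w/2)/((1-w)\bar y+w)$. This exceeds the other ages for $w$ near one.

For (b), we may assume by (a) that every $\kappa_a>0$. Use the second construction, after mapping $\mathcal S$ increasingly into a bounded interval.

In all cases we have a fixed $w<1$ such that arm $1$ is suboptimal for all small $\alpha$. With probability at least $(1-w)(1-\alpha)^n$, the modified arm starts in the old states and is not redrawn during the first $n$ steps. Conditionally on this event, its delays have their original law. Thus

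$$(1-w)(1-\alpha)^n\,\mathbb P_\nu(\tau\le n,\ \hat a=1)\le\delta.$$

Let $\alpha\to0$ and then $n\to\infty$. Adding the error probability under $\nu$ gives the claim with $C_\nu=1+1/(1-w)$. ∎

Call an instance *identifiable* if, for every $\delta\in(0,1)$, some $\delta$-correct policy stops on it almost surely. Theorems 2 and 3 give the following criterion.

**Corollary 1.** *Consider an instance that satisfies Assumption 1 and has independent stationary arms and a unique best arm. It is identifiable if and only if $\operatorname{Cov}(Y_{a,0},Y_{a,1})>0$ for every arm $a$.*

Independent delays are easy to handle when their independence is known in advance. Without that knowledge, they cannot be distinguished from noise emitted by a state that has not yet moved.

### B. Case Study

Fix $t\ge2$, $0<\eta\le1/8$ and $0<\varepsilon\le1/64$. Every arm is a refresh chain with refresh probability $1/t$. Given $X_i$, its delay is Bernoulli$(X_i)$. The stationary law is uniform on $\{1/2\pm\eta\}$ for arm $1$ and on $\{1/2+\varepsilon\pm\eta\}$ for the other arms. Thus $t$ is the relaxation time, $\eta$ measures how visible the congestion is, and $\varepsilon$ sets the gap.

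**Theorem 4 (Lower Bound).** *On this instance,*

$$H\le CK\Big(\frac{1+t\eta^2}{\varepsilon^2}+\frac t\varepsilon+\frac1{t\eta^4\varepsilon}\Big).\tag{1}$$

*For $\delta\le1/10$, every $\delta$-correct policy satisfies*

$$\mathbb E[\tau+tJ]\ge cK\Big(\frac{1+t\eta^2}{\varepsilon^2}+\frac t\varepsilon+\frac1{t\eta^4}\Big)\log\frac1\delta,\tag{2}$$

$$\mathbb E[\tau]\ge c\Big(\frac{K+t\eta^2}{\varepsilon^2}+\frac t\varepsilon+\frac K{t\eta^4}\Big)\log\frac1\delta.\tag{3}$$

*Proof.* See Appendix E. ∎

**Remark 2.** The brackets in (1) and (2) agree up to a universal constant if $t\eta^2\ge1$, or $\varepsilon\le t\eta^4$, or $\varepsilon=1/64$. In these regimes, as $\delta\to0$, Algorithm 2 is order-optimal among policies with $o(\log(1/\delta))$ expected switches. By (3), it is order-optimal among all policies when $K$ is fixed. The term $1/(t\eta^4)$ shows that $T_a$ cannot be replaced by the relaxation time in Theorem 2.

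## VIII. Conclusion

Under Assumption 1, serial correlation in the delays is evidence that the hidden congestion has mixed. This removes the need for mixing bounds, observed states and a finite state space in age-optimal BAI. For independent stationary arms with a unique best arm, the lag-one covariance that enters the age also decides whether identification is possible.

We have not proved optimality on every instance, or in $K$ for freely switching policies. The numerical constants are not tuned for practice. Nonreversible queues, and congestion that reacts to the user's own updates, remain open.

## Appendix A: Proof of Theorem 1

Inner products and norms are in $L^2$ of the stationary law. The Dirichlet form is

$$\mathcal E(h,h')=\langle h,(I-P)h'\rangle=\tfrac12\mathbb E_\mu\big[(h(X_1)-h(X_0))(h'(X_1)-h'(X_0))\big],$$

and $\mathcal E(h)=\mathcal E(h,h)$. It is nonnegative when $h$ and $h'$ are both nondecreasing. By A2, $P$ preserves nondecreasing functions.

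A *cut* is a partition $\mathcal S=D\cup U$ into nonempty sets with $D$ below $U$. Fix $s\in(0,1/2]$, and let $\Theta$ be independent of the chain with $\mathbb P(\Theta=j)=s(1-s)^j$ for $j\ge0$. Define

$$u_j=\inf_{x\in U}\mathbb P_x(X_1,\dots,X_j\in U),\qquad \phi_U=s\sum_{j\ge0}(1-s)^ju_j,$$

with $u_0=1$. Define $\phi_D$ in the same way.

**Step 1: decomposition at the minimum.** Let $p_j(x)=\mathbb P_x(X_1,\dots,X_j\ge x)$. Run the chain from $x,x'\in U$ with the same noise. If the path from $x$ stays at or above $x$, then A2 and A3 keep the path from $x'$ at or above $\min\{x,x'\}$. Hence $p_j(x)\le u_j$ for every $x\in U$.

A stationary path attains its minimum at some index $j$. Given $X_j$, its future and its reversed past are independent copies of the chain. For measurable $A\subseteq U$, it follows that

$$\mathbb P_\mu(X_0,\dots,X_n\in A)\le\sum_{j=0}^n\int_Ap_jp_{n-j}\,d\mu\le\mu(A)\sum_{j=0}^nu_ju_{n-j}.$$

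Multiplying by $s(1-s)^n$ and summing gives

$$\mathbb P_\mu(X_0,\dots,X_\Theta\in A)\le\frac{\phi_U^2}s\,\mu(A).\tag{4}$$

Using the maximum gives the same inequality for $A\subseteq D$, with $\phi_D$.

**Step 2: a maximal inequality.** For bounded $h$, put $d=Ph-h$ and

$$M_i=h(X_i)-Ph(X_{i-1}),\qquad M_i'=h(X_{i-1})-Ph(X_i).$$

In stationarity, these are forward and backward martingale differences, respectively. Each of $M_i$, $M_i'$ and $d(X_i)$ has second moment at most $2\mathcal E(h)$. Moreover,

$$2\big(h(X_j)-h(X_0)\big)=\sum_{i=1}^jM_i-\sum_{i=1}^jM_i'-d(X_j)+d(X_0).$$

Take the maximum absolute value of each term over $1\le j\le n$. The four norms are at most $2$, $3$, $1$ and $1$ times $\sqrt{2n\mathcal E(h)}$. For the first two we use Doob's inequality, writing the second sum as its total minus a backward partial sum. Since $\mathbb E\Theta\le1/s$,

$$\Big\|\max_{j\le\Theta}|h(X_j)-h(X_0)|\Big\|\le\frac72\sqrt{2\mathcal E(h)/s}.\tag{5}$$

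**Step 3: short sojourns on both sides force a gap.** Suppose that $\phi_U,\phi_D\le\sqrt s/2$. Let $h\ge0$ be bounded and vanish on one side of the cut. Applying (4) to the level sets of $h^2$ gives

$$\Big\|\min_{j\le\Theta}h(X_j)\Big\|\le\|h\|/2.$$

Together with (5) and the triangle inequality, this yields $\|h\|^2\le98\,\mathcal E(h)/s$.

Now let $h$ be bounded, nondecreasing and centered. Choose $z$ between $\sup_Dh$ and $\inf_Uh$. Apply the last bound to $(h-z)_+$ and $(h-z)_-$, whose Dirichlet forms sum to at most $\mathcal E(h)$. We obtain

$$\|h\|^2\le\|h-z\|^2\le98\,\mathcal E(h)/s.$$

Since $\mathcal E(h,Ph)\ge0$,

$$\|Ph\|^2\le\langle h,Ph\rangle\le(1-s/98)\|h\|^2.$$

This inequality can be iterated, because $Ph$ is again bounded, nondecreasing and centered. The spectral measure of $h$ is therefore supported on $\{\lambda:\lambda^2\le1-s/98\}$. Such functions span a dense subspace of the mean-zero functions, so $\beta\ge s/196$. Consequently, if $s\ge200\beta$, every cut satisfies

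$$\max\{\phi_U,\phi_D\}>\sqrt s/2.\tag{6}$$

Call a cut *light* if one side has mass below $1/(2n)$. A light cut satisfies (6) whenever $s\ge1/n$, whatever the value of $\beta$. Indeed, if $\mu(U)<1/(2n)$, then (4) and a union bound give $\phi_D^2/s\ge1-\mu(U)/s>1/2$. The other case is symmetric.

**Step 4: counting crossings.** Take any initial law and a cut satisfying (6). Let $N$ count the steps from $U$ to $D$ among the first $n$ steps.

Suppose first that $\phi_U>\sqrt s/2$. Given the past at its start, a sojourn in $U$ has length $L$ with $\mathbb P(L>j)\ge u_j$. Hence $\mathbb E(1-s)^L\le1-\phi_U$. If $N\ge r$, the first $r$ sojourns have total length at most $n$. By the strong Markov property,

$$\mathbb P(N\ge r)\le(1-s)^{-n}(1-\phi_U)^r\le e^{2sn-r\sqrt s/2}.$$

If $\phi_D>\sqrt s/2$, the same bound holds for the number of upcrossings, which is at least $N-1$. In either case, with $\theta=\sqrt s/4$,

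$$\mathbb Ee^{\theta(N-1)}\le\int_0^\infty\min\{1,e^{2sn}w^{-2}\}\,dw=2e^{sn}.\tag{7}$$

Let $N_z$ be the count for $U=\{g>z\}$, with $N_z=0$ if one side is empty. Then $V_n(g)=\int_0^1N_z\,dz$. Take $s=\max\{200\beta,\ell/n\}$. By (7), Jensen's inequality and Markov's inequality, with probability at least $1-2e^{-\ell}$,

$$V_n(g)\le1+4n\sqrt s+4\ell/\sqrt s\le60n\sqrt\beta+9\sqrt{n\ell}.$$

If this $s$ exceeds $1/2$, the display holds trivially because $V_n(g)\le n$. This proves (a).

A stranded path crosses only light cuts. Repeat the argument with $s=\ell/n$, replacing $N_z$ by zero for every cut that is not light. This proves (b). ∎

## Appendix B: Concentration for Blocks

We use a short form of the operator perturbation method of [20].

**Lemma 2.** *Let $X_0\sim\mu$ and let $b\ge1/\beta$ be an integer. Suppose that $W_j=w(Y_{jb},\dots,Y_{jb+b-1})$ has mean zero and variance $v$. For $\ell>0$, the following hold.*

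*(a) If $|w|\le1$, then $\mathbb P\big(\sum_{j<m}W_j>5\sqrt{mv\ell}+5\ell\big)\le e^{-\ell}$.*

*(b) If $\sup_x\mathbb E_xe^{|W_0|}\le C_0$, then $\mathbb P\big(\sum_{j<m}W_j>C_1(\sqrt{m\ell}+\ell)\big)\le e^{-\ell}$, where $C_1$ depends only on $C_0$.*

*Proof.* Put $R=e^{\theta W_0}-1$ and $\omega^2=\mathbb E_\mu R^2$. Suppose that $\sup_x\mathbb E_xR^2\le1/16$. Let $h_j(x)=\mathbb E_x\exp(\theta\sum_{i<j}W_i)$. Write $h_j=a_j+\tilde h_j$, where $a_j$ is its mean under $\mu$. The Markov property gives

$$h_{j+1}(x)=a_j(1+\mathbb E_xR)+P^b\tilde h_j(x)+\mathbb E_x[R\,\tilde h_j(X_b)].$$

By Cauchy–Schwarz and $(1-\beta)^b\le1/2$,

$$a_{j+1}\le(1+\mathbb E_\mu R)a_j+\omega\|\tilde h_j\|,\qquad \|\tilde h_{j+1}\|\le\omega a_j+\tfrac34\|\tilde h_j\|.$$

Jensen's inequality gives $\mathbb E_\mu R\ge0$. Hence $a_j+4\omega\|\tilde h_j\|$ grows by a factor of at most $1+\mathbb E_\mu R+4\omega^2$ per step, and

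$$a_m\le\exp\big(m(\mathbb E_\mu R+4\omega^2)\big).$$

In case (a), every $\theta\in(0,1/5]$ is admissible. We have $|R|\le1.11\,\theta|W_0|$ and $\mathbb E_\mu R\le\theta^2v$, so $a_m\le e^{6m\theta^2v}$. Chernoff's bound with $\theta=\min\{1/5,\sqrt{\ell/(6mv)}\}$ gives (a).

In case (b), both $\sup_x\mathbb E_xR^2$ and $\mathbb E_\mu R$ are at most $8C_0\theta^2$ for $\theta\le1/4$. Every $\theta\le(128C_0)^{-1/2}$ is therefore admissible, and Chernoff's bound gives (b). ∎

## Appendix C: Proofs of Proposition 1 and Lemma 1

### Proof of Proposition 1

By A2, $g(x)=\mathbb E_xG_0$ is nondecreasing. Put $e_j=G_j-g(X_{jk})$. Then

$$Z_m=\sum_{j<m}G_je_{j+1}-\sum_{j<m}G_je_{j+2}+\sum_{j<m}G_j\big(g(X_{(j+1)k})-g(X_{(j+2)k})\big).$$

Given the states through time $jk$ and all earlier delays, $e_j$ has mean zero and lies in a known interval of length one. By the Azuma–Hoeffding inequality, each of the first two sums is at most $\sqrt{m\ell/2}$ in absolute value, except with probability $2e^{-\ell}$.

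The last sum is at most $V_m(g)+1$ in absolute value, where $V_m$ is computed along $X_k,X_{2k},\dots$. The kernel $P^k$ satisfies the hypotheses of Theorem 1, and its gap is $1-(1-\beta)^k\le k\beta$. Theorem 1(a) gives the tail bound in (a). Taking stationary expectations with $\ell=\sqrt m$ and letting $m\to\infty$ gives the bound on $\rho$.

If the full path is stranded, so is the subsampled one, because $\mathcal S^\pm_{(m+2)k}\subseteq\mathcal S_m^\pm$. Theorem 1(b) therefore gives (b).

For (c), let $b=\max\{2,\lceil1/(k\beta)\rceil\}$. By (a), $b\le C/\rho^2$. We claim that

$$\sup_x\mathbb E_x\exp\big(|Z_r-r\rho|/\sqrt b\big)\le C\qquad(r\le2b).\tag{8}$$

This is trivial if $k\beta\ge1/2$, since then $b=2$. Otherwise $bk\beta\le2$. Part (a) then gives $|r\rho|\le C\sqrt b$ and $\mathbb P_x(|Z_r|>C\sqrt{b\ell'})\le6e^{-\ell'}$ for all $\ell'\ge1$, which implies (8).

Split the terms of $Z_m$ into an even number of groups of size $b$ and a remainder of fewer than $2b$ terms. Each group uses at most $2bk$ consecutive delays. Apply Lemma 2(b), with block length $2bk$, separately to the even and the odd groups after centering and scaling. Apply (8) and Markov's inequality to the remainder. With probability at least $1-3e^{-\ell}$,

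$$Z_m\ge m\rho-C\big(\sqrt{m\ell}+\sqrt b\,\ell\big).$$

The right side is at least $m\rho/2$ when $m\ge C\ell/\rho^2$. ∎

### Proof of Lemma 1

Let $h(x)=\mathbb E_xY_0-\bar y$, and put $\kappa_j=\operatorname{Cov}(Y_0,Y_j)=\langle h,P^jh\rangle$ for $j\ge1$. Then

$$\kappa_j-\kappa_{j+1}=\mathcal E(h,P^jh)\ge0.$$

This monotonicity goes back to Daley [21]. The mean ergodic theorem now gives $\kappa_j\downarrow0$, so $\kappa\ge0$.

If $\kappa=0$, then $\|Ph\|^2=\kappa_2=0$. Thus $P^jh=0$ almost everywhere for all $j\ge1$. Draw two independent initial states from $\mu$ and drive them by the same noise. Their delays at every time $j\ge1$ are ordered and have equal conditional means, so they coincide almost surely. Hence $(Y_j)_{j\ge1}$ is independent of $(X_0,Y_0)$. By stationarity, the delays are i.i.d.

Suppose that $\kappa>0$. For the averaging test of length $k$,

$$\rho_k=\sum_{|d|<k}\frac{k-|d|}{k^2}\big(\kappa_{k+d}-\kappa_{2k+d}\big)\ge\frac{\kappa_k-\kappa_{2k}}2.$$

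To see the inequality, expand in the nonnegative differences $\kappa_j-\kappa_{j+1}$. Each $j\in[k,2k)$ occurs for $k$ consecutive values of $d$, and their weights sum to at least $1/2$.

Summing over powers of two shows that some $\rho_k$ is positive. Thus $T<\infty$, and Proposition 1(a) gives $\beta\ge1/(3600T)$.

Let $L$ be the least power of two with $L\ge2+1/\beta$. Then $L\le6/\beta$ and

$$\kappa_L=\langle Ph,P^{L-2}Ph\rangle\le(1-\beta)^{L-2}\kappa_2\le\kappa/2.$$

Summing over powers of two below $L$,

$$\kappa/2\le2\sum_{k<L}\rho_k\le2\sum_{k<L}\sqrt{k/T}\le5\sqrt{L/T}.$$

Therefore $T\le100L/\kappa^2\le600/(\beta\kappa^2)$. ∎

## Appendix D: Proof of Proposition 2

**Certification.** There are at most $n$ tests. By Proposition 1(a) and (b), except with probability $12ne^{-\ell}$, the following implication holds. If any test passes, then $\hat t\ge1/\beta$ and $X_0,\dots,X_n$ is not stranded.

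**Estimation in stationarity.** Fix an integer $b$ with $\max\{2,1/\beta\}\le b\le n$. Let $(B_j)$ be either batch sequence, with stationary mean $u$ and variance $v$. Put

$$x=\ell/m',\qquad v_\pm=\mathbb E_\mu(B_0-u)_\pm^2,\qquad \tilde v_\pm=\frac1{m'}\sum_j(B_j-u)_\pm^2.$$

Let $\bar B$ be the sample mean. By Lemma 2(a), each of the four inequalities

$$\pm(\bar B-u)\le5\sqrt{vx}+5x,\qquad \tilde v_\pm\ge v_\pm-5\sqrt{v_\pm x}-5x\tag{9}$$

fails with stationary probability at most $e^{-\ell}$.

Assume (9), and let $d=|\bar B-u|$ and $\tilde v=\tilde v_++\tilde v_-=\hat v+d^2$. Then $\tilde v\ge v-5\sqrt{2vx}-10x$. Completing the square gives $\sqrt v\le\sqrt{\tilde v}+9\sqrt x$. Consequently,

$$d\le5\sqrt{\hat vx}+5d\sqrt x+50x.$$

For $x\le1/100$, this yields $d\le10\sqrt{\hat vx}+100x$. For larger $x$, that bound holds because $d\le1$. So (9) implies that the radius in Algorithm 1 is valid.

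**Arbitrary initial laws.** Each $B_j$ is nondecreasing in the delays. Each failure event $E$ in (9) is therefore increasing or decreasing in $(Y_i)_{i\ge n}$.

Suppose that $E$ is increasing. For $i\le n$, the function $\psi_i(z)=\mathbb P(E\mid X_i=z)$ is nondecreasing by A2, and its $\mu$-mean is $\mathbb P_\mu(E)$. Thus $\psi_i(z)\le2n\,\mathbb P_\mu(E)$ for $z\notin\mathcal S_n^+$. Apply the Markov property at the first time the chain is outside $\mathcal S_n^+$. For every initial law,

$$\mathbb P\big(E,\ X_0,\dots,X_n\text{ not stranded}\big)\le2ne^{-\ell}.$$

Decreasing events are handled with $\mathcal S_n^-$. There are at most $8n$ events over all $b$ and both batch sequences. The total failure probability is at most $(12n+16n^2)e^{-\ell}\le19n^2e^{-\ell}$.

**Coverage.** The interval $[0,3/2]$ always contains $\Delta$. Otherwise, outside the failure events, every $\gamma\in[0,3/2]$ satisfies

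$$\big|(\hat q-\gamma\hat y)-\bar y(\Delta-\gamma)\big|\le\tfrac32(\mathrm{rad}+\mathrm{rad}').$$

Hence $\Delta\in I$ and $\bar y|I|\le6(\mathrm{rad}+\mathrm{rad}')$. This proves (a).

**Width.** Let $X_0\sim\mu$ and $n\ge CT\ell$. A test attaining $T$ has $k\le n/4$ and $m\ge n/(2k)=n/(2T\rho^2)$. By Proposition 1(c), except with probability $3e^{-\ell}$, it has

$$Z_m\ge m\rho/2\ge24\sqrt{m\ell}.$$

It then passes, and $\hat t\le240^2T\le n/2$.

Lemma 2(a) also gives $\hat v\le\tilde v\le v+5\sqrt{vx}+5x$ for all admissible $b$ and both sequences, except with probability $2ne^{-\ell}$. Each radius is then at most $10\sqrt{vx}+130x$. For the selected $b$, we have $v\le2\sigma^2/b$, $x\le2b\ell/n$ and $b\le CT$. This is the claimed width. Finally, $19n^2+2n+3\le20n^2$ for $n\ge4$. ∎

## Appendix E: Proof of Theorem 4

For a refresh arm with Bernoulli$(X)$ delays,

$$\Delta=\frac12+\mathbb EX+\Big(1-\frac1t\Big)\frac{\operatorname{Var}X}{\mathbb EX}=\frac12+\frac{\mathbb EX}t+\Big(1-\frac1t\Big)\frac{\mathbb EX^2}{\mathbb EX}.\tag{10}$$

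It follows that $15\varepsilon/16\le\Delta_a-\Delta_1\le\varepsilon$ for $a\ne1$. Every $\Lambda_a$ therefore has order $\varepsilon$.

### Proof of (1)

The conditional means of $Y_i$ and $Q_i$ given the hidden path vary by $O(\eta)$. At lag $j\ge2$, their autocovariances are therefore at most $C\eta^2(1-1/t)^{j-1}$. Hence $\sigma^2\le C(1+t\eta^2)$.

Let $p$ be the arm's mean, and take a power of two $k\in(t/4,t/2]$. Use the threshold test with $z=\lfloor(k-1)p\rfloor$. With $g(x)=\mathbb E_xG_0$, set $d=g(p+\eta)-g(p-\eta)$. By reversibility and the symmetry of $G$,

$$\rho=\frac{d^2}4\Big(1-\frac1t\Big)\Big(1-\big(1-\tfrac1t\big)^k\Big)\ge\frac{d^2}{40}.$$

A block has no refresh with probability at least $1/2$. The monotone coupling thus gives

$$2d\ge\mathbb P(\mathrm{Bin}(k,p+\eta)>z)-\mathbb P(\mathrm{Bin}(k,p-\eta)>z)=\int_{p-\eta}^{p+\eta}k\,\mathbb P(\mathrm{Bin}(k-1,x)=z)\,dx.$$

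By Stirling's formula, the integrand is at least $c\sqrt k$ when $|x-p|\le\min\{\eta,k^{-1/2}\}$. Hence $\rho\ge c\min\{1,t\eta^2\}$ and $T\le C(t+1/(t\eta^4))$. This proves (1).

### Proof of (2) and (3)

Assume that $\mathbb E\tau<\infty$. Fix $a\ne1$ and write $p=1/2+\varepsilon$. Let $N_a$ and $J_a$ count the pulls and the stretches of arm $a$.

We use the change-of-measure argument of [22]. By the chain rule and data processing, the expected sum of conditional KL divergences up to $\tau$ is at least the binary divergence between the two probabilities of $\{\tau<\infty,\hat a=1\}$. That event has probability at least $1-\delta$ on the true instance. If it has probability at most $2\delta$ on an alternative, the sum is at least $0.3\log(1/\delta)$. If the latter probability is at most $\delta$, the sum is also at least $1$. Revealing extra information can only increase the divergence.

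*Changing the emissions.* Lower both Bernoulli parameters of arm $a$ by $2\varepsilon$. By (10), arm $a$ becomes best. After revealing whether the state is high or low, each pull contributes at most $C\varepsilon^2$. Thus

$$\mathbb EN_a\ge c\,\varepsilon^{-2}\log(1/\delta).\tag{11}$$

*Changing the stationary law.* At each pull of arm $a$, reveal its state and whether it has been refreshed since the previous pull. Let $R_a$ count the refreshed pulls, including the first pull. Replacing $\mu_a$ by $\mu'$ gives total divergence $\mathbb E[R_a]\,\mathrm{KL}(\mu_a\|\mu')$. We use two choices of $\mu'$.

- Take $\mu'=(1-w)\mu_a+w\delta_{1/4}$ with $w=16\varepsilon$. Both $\mathbb EX$ and $\mathbb EX^2/\mathbb EX$ fall by at least $w/12>\varepsilon$, so arm $a$ becomes best. Here $\mathrm{KL}(\mu_a\|\mu')\le32\varepsilon$. In particular, $\mathbb ER_a\ge2$.
- If $\varepsilon\le\eta/4$, move mass $\varepsilon/\eta$ from the high state to the low state. The mean falls by $2\varepsilon$ and the variance decreases, so arm $a$ again becomes best. Here $\mathrm{KL}(\mu_a\|\mu')\le C\varepsilon^2/\eta^2$.

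If $\varepsilon>\eta/4$, then $\eta^2/\varepsilon^2\le1/\varepsilon$. In every case, therefore,

$$\mathbb ER_a\ge c\big(\eta^2/\varepsilon^2+1/\varepsilon\big)\log(1/\delta).\tag{12}$$

A pull made $j$ steps after the preceding pull of $a$ is refreshed with conditional probability at most $\min\{1,j/t\}$. Hence

$$\mathbb ER_a\le\mathbb EJ_a+\mathbb EN_a/t,\qquad \mathbb ER_a\le1+\mathbb E\tau/t.\tag{13}$$

*Removing the correlation.* Let $\nu^0$ replace arm $a$ by i.i.d. Bernoulli$(p)$ delays. By (10), a refresh arm that is uniform on $\{1/4,p\}$ has age below $1<\Delta_1$. Let its refresh probability tend to zero, as in the proof of Theorem 3. This gives $\mathbb P_{\nu^0}(\tau<\infty,\hat a=1)\le2\delta$.

On the true instance, let $p+d_i$ be the conditional mean of $X_{a,i}$ given the observations before update $i$. The conditional divergence from $\nu^0$ at that update is at most $d_i^2/(p(1-p))\le5d_i^2$. Bayes' rule gives

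$$d_0=0,\qquad d_{i+1}=(1-1/t)(d_i+\iota_i).$$

Here $\iota_i$ is a martingale difference that vanishes unless arm $a$ is pulled. It satisfies $|\iota_i|\le4\eta^2$, since the conditional variance of the state is at most $\eta^2$ and each delay value has conditional probability at least $1/4$. Squaring and summing up to $\tau$ yields

$$\mathbb E\sum_{i<\tau}d_i^2\le16t\eta^4\,\mathbb EN_a.$$

Therefore

$$\mathbb EN_a\ge\frac c{t\eta^4}\log\frac1\delta.\tag{14}$$

To obtain (2), combine (11), (12), (14) and the first inequality in (13), and sum over $a\ne1$. To obtain (3), sum (11) and (14) over $a\ne1$. Then use (12) for one arm, together with the second inequality in (13) and $\mathbb ER_a\ge2$. ∎
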